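\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{coro}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rema}[prop]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RU}{\mathrm{RU}}
\newcommand{\BR}{\underline{R}}
\newcommand{\mm}{\mathrm{maxmin}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\reg}{\mathrm{regret}}

\title{Robust Policy Learning at Every Level of Sampling Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

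\begin{abstract}
A treatment policy learned from a randomized trial can be protected against unrepresentative
recruitment by assuming that selection on unobservables has strength at most $\Gamma$. The data
do not determine $\Gamma$, and existing end-to-end methods are refitted for each value that the
analyst wants to examine. We ask whether one convex regression with finitely many outputs can
return the robust policy for all $\Gamma$ at once. The answer depends on the objective. For
max-min gain, we give an explicit convex loss with four outputs that yields the optimal policy
for every $\Gamma$ and every baseline, with a welfare guarantee that needs no margin condition.
We also prove that three outputs are not enough. For the max-min and minimax regret objectives,
no outputs can be saved: learning the policies at $m$ values of $\Gamma$ takes exactly $3m$ and
$5m$ outputs, and learning them to accuracy $\varepsilon$ over an interval takes
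$\Theta(\varepsilon^{-1/2})$. In particular, the minimax regret policy can be learned with a
convex loss, but not with the three outputs of Rockafellar--Uryasev regression.
\end{abstract}

\section{Introduction}\label{sec:intro}

The people who enroll in a randomized trial are seldom a random sample of those to whom the
resulting policy will apply. Suppose that we observe covariates $X$, a treatment
$W\sim\mathrm{Bernoulli}(e)$ assigned independently of everything else, and the outcome
$Y=Y(W)$. The vector $(X,Y(0),Y(1))$ has law $P$ in the trial and law $Q$ in the target
population. \citet{lei2023} study treatment choice when the two laws are related as follows.

\begin{defi}[\citealp{sahoo2022,lei2023}]\label{def:bias}
For $\Gamma\ge1$, the law $P$ arises from $Q$ by \emph{$\Gamma$-biased sampling} if it is the law
of a draw from $Q$ conditioned on a selection event $\{S=1\}$ that satisfies
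\[
\Gamma^{-1}\le\frac{\mathbb{P}[S=1\mid X,Y(0),Y(1)]}{\mathbb{P}[S=1\mid X]}\le\Gamma .
\]
\end{defi}

They identify the policies that are optimal against all such $Q$ under three objectives:
worst-case welfare (max-min), worst-case improvement over a baseline $\pi_0$ (max-min gain), and
worst-case regret (minimax regret). For the first two they also give an end-to-end method,
Rockafellar--Uryasev (RU) regression. It fits three functions of $x$ by minimizing one loss, and
reads the policy off the fit. Their loss for minimax regret is nonconvex and singular, and they
leave an algorithm for that objective open.

Each of these losses contains $\Gamma$. Since $\Gamma$ is unknown, an analyst will want to see how
the policy changes with it, and must train a new model for every value. There is an apparent
reason for this. The policy at $\Gamma$ depends on the outcome quantiles at levels
$1/(1+\Gamma)$ and $\Gamma/(1+\Gamma)$, so a range of $\Gamma$ involves infinitely many quantiles.
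We ask whether the refitting is necessary. \emph{How many outputs does a convex loss need in order
to deliver the robust policy for a whole set of values of $\Gamma$?}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Objective & One $\Gamma$ & $m\ge2$ values & Interval & Interval, accuracy $\varepsilon$\\
\hline
Max-min & $3$ & $3m$ & $\infty$ & $\Theta(\varepsilon^{-1/2})$\\
Minimax regret & $5$ & $5m$ & $\infty$ & $\Theta(\varepsilon^{-1/2})$\\
Max-min gain & $3$ & $3$ or $4$ & $4$ & at most $4$\\
\hline
\end{tabular}
\caption{The least number of outputs of a convex end-to-end method (Definition~\ref{def:method}).}
\label{tab:main}
\end{table}

Table~\ref{tab:main} gives the answer, which has two parts. The first is a method: a closed-form
convex loss with four outputs, containing neither $\Gamma$ nor $\pi_0$, from which all max-min
gain policies are obtained by thresholding one score. The second is a set of matching lower
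bounds, valid for all convex losses, smooth or not, and all ways of reading a policy from the
fit. They show that the fourth output is needed, and that for the other two objectives no exact
method uses fewer outputs than separate fits do.

Section~\ref{sec:id} recalls the optimal policies and expresses the max-min gain policies through
one score. Section~\ref{sec:learn} gives the loss that learns this score, its welfare guarantee,
and convex losses for all three objectives at fixed $\Gamma$. Section~\ref{sec:dim} determines the
number of outputs required. Section~\ref{sec:ex} works through two examples.

\subsection{Related Work}

RU regression was introduced by \citet{sahoo2022}, building on \citet{ru2000}, and was adapted to
policy learning by \citet{lei2023}. Other recent methods proceed in stages. \citet{hruza2026}
insert estimated worst-case losses into a smooth surrogate that is in general nonconvex, and
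\citet{javurek2026} amortize sensitivity analysis by pretraining a network on synthetic problems.
One can also estimate both conditional outcome distributions and then compute every policy. That
amounts to fitting infinitely many outputs at each $x$, and our question is when it can be avoided.

The level of bias at which a conclusion is overturned is known as a sensitivity value
\citep{zhao2019} or breakdown point \citep{masten2020}. \citet{jesson2021} and \citet{jin2023}
obtain unit-level versions under hidden confounding by inverting a family of intervals indexed by
$\Gamma$. Our score is a quantity of this kind, and what is new is the convex loss whose minimizer
determines it. The closest formula we know is that of \citet{mafusalov2018}, who write the inverse
of the conditional value-at-risk (CVaR) in its level as the optimal \emph{value} of a convex problem.

Counting outputs is the subject of elicitation complexity. \citet{fissler2016} and
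\citet{frongillo2021} show that CVaR and its finite mixtures can be learned jointly with quantiles,
without requiring a convex loss. For convex losses, the standard lower bound rests on the fact
that a minimizer in $\R^d$ stays optimal on a flat of distributions of codimension at most $d$
\citep{agarwal2015,ramaswamy2016,finocchiaro2021}. We start from that fact, but it does not give
our exact counts on its own (Remark~\ref{rem:flats}), and we add two arguments. One extends it to
ties between actions whose optimality regions are not convex. The other is a form of the principle
of \citet{osband1985} that uses distributional derivatives in place of smoothness assumptions.
\citet{fissler2024} use the smooth form to show that certain systemic risk measures cannot be
elicited, and \citet{jia2026} separates identification from elicitation for central moments.
Finally, our approximate method applies the polytope construction of \citet{dudley1974} and
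\citet{bronshtein1975} to the lift zonoid of \citet{koshevoy1998}.

\section{Identification}\label{sec:id}

\subsection{Robustness Set}

Let $e_1=e\in(0,1)$ and $e_0=1-e$. Let $p_x$ be the pair of laws of $Y$ given $X=x,W=w$, for
$w=0,1$. We write $p=(p_0,p_1)$ for a generic pair and usually suppress $x$. As in
\citet{lei2023}, both laws have densities. We assume that their means $\mu_w$ are finite, and we
write $q_w$ for their quantile functions and $\tau=\mu_1-\mu_0$. With
$\zeta=\zeta(\Gamma)=1/(1+\Gamma)$, define
\begin{equation}\label{eq:LU}
L_w=\Gamma\int_0^{\zeta}q_w+\Gamma^{-1}\int_{\zeta}^1q_w,\qquad
U_w=\Gamma^{-1}\int_0^{1-\zeta}q_w+\Gamma\int_{1-\zeta}^1q_w .
\end{equation}
The robustness set consists of the targets $Q$ that have a given covariate law $Q_X$ and are
compatible with the trial under Definition~\ref{def:bias}. Here $Q_X\ll P_X$ and $dP_X/dQ_X$ is
bounded. \citet{lei2023} show that, over this set, the sharp bounds on $\E_Q[Y(w)\mid X=x]$ are
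$L_w$ and $U_w$, and those on $\E_Q[Y(1)-Y(0)\mid X=x]$ are $L_1-U_0$ and $U_1-L_0$.

\subsection{Objectives}

Policies are arbitrary measurable maps from covariates to $\{0,1\}$. In our notation, Theorems 1,
3 and 5 of \citet{lei2023} state that $\I(D_\Gamma\ge0)$ is optimal, where the \emph{contrast}
$D_\Gamma$ is
\begin{equation}\label{eq:D}
D^{\mm}_\Gamma=L_1-L_0,\qquad
D^{\gain}_\Gamma=\begin{cases}L_1-U_0,&\pi_0(x)=0,\\U_1-L_0,&\pi_0(x)=1,\end{cases}\qquad
D^{\reg}_\Gamma=L_1+U_1-L_0-U_0 .
\end{equation}
Each objective separates over $x$. The gap between a policy $\pi$ and the optimum is
$\E_{Q_X}[\Delta_\Gamma(\pi(X);p_X)]$, where the \emph{shortfall} $\Delta_\Gamma(z;p)$ of action
$z$ is zero if and only if $(2z-1)D_\Gamma\ge0$. Otherwise it equals $|D_\Gamma|$ for max-min and
max-min gain, and it equals $|(U_1-L_0)_+-(U_0-L_1)_+|\le|D_\Gamma|$ for minimax regret.

\subsection{The Sensitivity Score}

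Put $r(t)=q_1(t)-q_0(1-t)$, and define
\begin{equation}\label{eq:g}
A(t)=-\int_0^t r,\qquad B(t)=\int_t^1 r,\qquad
g(t)=\frac{t}{1-t}\,B(t)-\frac{1-t}{t}\,A(t).
\end{equation}
By \eqref{eq:LU}, $g(\zeta)=L_1-U_0$ and $g(1-\zeta)=U_1-L_0$. The \emph{sensitivity score} is
$t^*=\inf\{t\in(0,1):g(t)\ge0\}$, with $\inf\emptyset=1$.

\begin{lemm}\label{lem:score}
The function $g$ is continuous and strictly increasing on $(0,1)$, with $g(0+)=r(0+)$ and
$g(1-)=r(1-)$. Hence, for every $\Gamma\ge1$ and every $\pi_0$, the max-min gain policy is
\begin{equation}\label{eq:threshold}
(1-\pi_0(x))\,\I\big(t^*(x)\le\zeta(\Gamma)\big)+\pi_0(x)\,\I\big(t^*(x)\le1-\zeta(\Gamma)\big).
\end{equation}
Moreover, there is a number $s>0$ such that
\begin{equation}\label{eq:s}
A(t^*)=s\,(t^*)^2,\qquad B(t^*)=s\,(1-t^*)^2,
\end{equation}
and $s\le2$ if the outcomes lie in $[0,1]$. Proof in Appendix~\ref{pf:score}.
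\end{lemm}

When $\tau>0$, the ratio $(1-t^*)/t^*$ is the largest $\Gamma$ at which the trial guarantees a
nonnegative conditional effect in the target population. When $\tau<0$, its reciprocal plays the
same role for a nonpositive effect.

\section{End-to-End Policy Learning via a Single Regression}\label{sec:learn}

Given a loss $\ell(u;y,w)$, an end-to-end method minimizes the average of $\ell(u(X);Y,W)$ over
vector-valued functions $u(\cdot)$. In the population, this means minimizing at each $x$ the
conditional risk
\[
R_p(u)=\sum_{w\in\{0,1\}}e_w\,\E_{Y\sim p_w}[\ell(u;Y,w)] .
\]
Throughout this section, $\tilde y=(2w-1)y$.

\subsection{One Loss for All Max-Min Gain Policies}

Lemma~\ref{lem:score} reduces the task to learning $t^*$. The difficulty is that the equation
$g(t^*)=0$ involves quantiles whose level is the unknown $t^*$ itself. We let the regression
choose the level. For $u=(\alpha,\beta,b_0,b_1)\in(0,\infty)^2\times\R^2$, define
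\begin{equation}\label{eq:loss}
\ell^{\star}(u;y,w)=\frac{1}{e_w}\max\{b_w-\alpha\tilde y,\ \beta\tilde y\}
-\min_{0\le t\le1}\Big\{(b_0+b_1)\,t+2\sqrt{\alpha t^2+\beta(1-t)^2}\Big\}.
\end{equation}
The inner problem is strictly convex. Call its minimizer $\hat t(u)$, and let $b=b_0+b_1$. If
$b^2<4(\alpha+\beta)$, then $\hat t(u)$ is the point of $[0,1]$ nearest to
\[
\frac{1}{\alpha+\beta}\bigg(\beta-b\sqrt{\frac{\alpha\beta}{4(\alpha+\beta)-b^2}}\bigg).
\]
Otherwise $\hat t(u)=\I(b<0)$.

\begin{theo}\label{thm:loss}
The loss $\ell^\star$ is jointly convex in $u$. For every pair $p$, its conditional risk has
infimum $-1/s$, which is attained if $0<t^*<1$. For every $u$,
\begin{equation}\label{eq:growth}
\big(\hat t(u)-t^*\big)^2\le14\,s\,\big(R_p(u)-\inf R_p\big).
\end{equation}
In particular, $\hat t(u)=t^*$ at every minimizer. Proof in Appendix~\ref{pf:loss}.
\end{theo}

The first-order conditions explain the form of \eqref{eq:loss}. Stationarity in $b_0$ and $b_1$
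places the kink of the first term at the $\hat t$-quantile of $\tilde Y$ in each arm. Stationarity
in $\alpha$ and $\beta$ then makes $(A(\hat t),B(\hat t))$ proportional to
$(\hat t^{\,2},(1-\hat t)^2)$, which is the equation $g(\hat t)=0$.

Inequality \eqref{eq:growth} converts excess risk into welfare, in the manner of
\citet{bartlett2006}. For a fitted function $u(\cdot)$, let
$\mathcal{E}(u)=\E_{P_X}[R_{p_X}(u(X))-\inf R_{p_X}]$ be its excess risk, and let
$\hat\pi_{\Gamma,\pi_0}$ be the policy \eqref{eq:threshold} with $\hat t(u(x))$ in place of $t^*(x)$.

\begin{coro}\label{cor:welfare}
Suppose that the outcomes lie in $[0,1]$. Simultaneously for all $\Gamma\ge1$, all baselines
$\pi_0$ and all target covariate laws $Q_X$,
\[
\E_{Q_X}\big[\Delta^{\gain}_\Gamma(\hat\pi_{\Gamma,\pi_0}(X);p_X)\big]
\le7\,\frac{(1+\Gamma)^2}{\Gamma}\,
\Big\|\frac{dQ_X}{dP_X}\Big\|_{L^2(P_X)}\sqrt{\mathcal{E}(u)} .
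\]
Proof in Appendix~\ref{pf:welfare}.
\end{coro}

The bound requires neither a margin condition nor a lower bound on the outcome densities. Any
excess risk bound for this one regression therefore covers the whole sensitivity analysis, even
if $\Gamma$ and $\pi_0$ are chosen after the fit. When $u(\cdot)$ is linear in its parameters,
empirical risk minimization is a convex program.

\subsection{Convex Losses at a Fixed Level of Bias}

For comparison, we record what can be done when $\Gamma$ is fixed. The RU loss of a value $v$ with
auxiliary variable $a$ is
$\RU(v,a)=-\Gamma^{-1}v+(1-\Gamma^{-1})a+(\Gamma-\Gamma^{-1})(-v-a)_+$. For $z\in[0,1]$ and real
$a_0,a_1,a_0',a_1'$, let
\begin{align*}
\ell^{\mm}&=e_w^{-1}\,\RU\big((wz+(1-w)(1-z))\,y,\ a_w\big),\\
\ell^{\gain}&=e_w^{-1}\,\RU\big((z-\pi_0(x))\,\tilde y,\ a_w\big),\\
\ell^{\reg}&=e_w^{-1}\,\big\{\RU(z\tilde y,\ a_w)+\RU((z-1)\tilde y,\ a_w')\big\}.
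\end{align*}

\begin{prop}\label{prop:fixed}
These losses are convex, and have $3$, $3$ and $5$ outputs. In each case the conditional risk has
a minimizer, and $\I(z\ge1/2)$ is an optimal action at every minimizer.
Proof in Appendix~\ref{pf:fixed}.
\end{prop}

\begin{rema}
We use value functions that are linear in $z$. \citet{lei2023} use softplus functions of $z$ for
max-min and max-min gain. These are strictly convex, not concave, when $w=1$, $y>0$ and
$\pi_0(x)=0$, so the resulting RU losses are not convex in general.
\end{rema}

\section{The Number of Outputs}\label{sec:dim}

Let $\mathcal{P}$ be the set of pairs of densities on $[0,1]$ that are bounded above and bounded
away from zero. Lower bounds for this class apply to every larger one.

\begin{defi}\label{def:method}
Fix an objective and a nonempty set $\G\subset(1,\infty)$. A \emph{convex end-to-end method with
$d$ outputs} consists of a convex set $\mathcal{U}\subset\R^d$, a real-valued loss $\ell(u;y,w)$
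that is convex in $u\in\mathcal{U}$ and integrable in $y\in[0,1]$, and arbitrary maps
$\psi_\Gamma:\mathcal{U}\to\{0,1\}$ for $\Gamma\in\G$. It is \emph{$\varepsilon$-accurate} if, for
every $p\in\mathcal{P}$, the risk $R_p$ has a minimizer and every minimizer $u$ satisfies
\[
\Delta_\Gamma(\psi_\Gamma(u);p)\le\varepsilon\quad\text{for all }\Gamma\in\G .
\]
It is \emph{exact} if this holds with $\varepsilon=0$. We write $d_\varepsilon(\G)$ for the least
number of outputs of an $\varepsilon$-accurate method, and set it to $\infty$ if there is none.
\end{defi}

The quantity $d_0$ is the convex elicitation complexity of \citet{finocchiaro2021}, with
constraints on $u$ allowed. For max-min gain we take $\pi_0(x)=0$. The other case follows by
exchanging the arms.

\subsection{Exact Methods}

\begin{theo}\label{thm:finite}
If $\G$ has $m$ elements, then $d_0^{\mm}(\G)=3m$ and $d_0^{\reg}(\G)=5m$. Both are infinite if
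$\G$ is infinite. For every $\G$ we have $3\le d_0^{\gain}(\G)\le4$, and $d_0^{\gain}(\G)=3$ if
$\G$ has one element. Proof in Appendix~\ref{pf:finite}.
\end{theo}

The architecture of \citet{lei2023} has three outputs: a decision score and one auxiliary variable
per arm. By Theorem~\ref{thm:finite}, no convex loss on that architecture learns the minimax regret
policy, even at one value of $\Gamma$. It cannot learn the max-min gain policies over an interval
either.

\begin{theo}\label{thm:four}
If $\G$ contains a nonempty open interval, then $d_0^{\gain}(\G)=4$.
Proof in Appendix~\ref{pf:four}.
\end{theo}

This does not follow from counting estimating equations. The score $t^*$ and its two quantiles are
determined by three moment conditions. The proof shows that no loss has these as its first-order
conditions. We have not determined whether $d_0^{\gain}(\G)$ is $3$ or $4$ for finite sets with
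more than one element.

\begin{rema}\label{rem:flats}
Note that $L_w$ is convex in $p$ and $U_w$ is concave. Suppose $D^{\reg}_\Gamma(p)>0$. Fixing the
quantiles that enter $U_1$ and $L_0$ imposes two linear constraints and makes the contrast convex.
Fixing its tangent at $p$ then keeps it positive. So there is a flat of codimension three through
$p$ on which the optimal action is constant, and likewise if $D^{\reg}_\Gamma(p)<0$. The test of
\citet{finocchiaro2021} at distributions with a unique optimal action thus cannot give a bound
above three. Their test at ties requires an elicitable target, and so convex optimality regions.
Lemma~\ref{lem:ties} treats ties without that requirement.
\end{rema}

\subsection{Approximate Methods}

Although the max-min and minimax regret policies cannot be learned exactly over an interval, they
can be approximated, and the cost can be determined up to a constant.

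\begin{theo}\label{thm:approx}
Let $\G=[\Gamma_1,\Gamma_2]$ with $1<\Gamma_1<\Gamma_2<\infty$. For the max-min and minimax regret
objectives and every $\varepsilon>0$,
\[
\frac{\zeta(\Gamma_1)-\zeta(\Gamma_2)}{4}\sqrt{\frac{\Gamma_1-\Gamma_1^{-1}}{\varepsilon}}-1
\ \le\ d_\varepsilon(\G)\ \le\ 4\bigg\lceil\sqrt{\frac{56\,\Gamma_2}{\varepsilon}}\,\bigg\rceil .
\]
One strongly convex loss attains the upper bound for both objectives.
Proof in Appendix~\ref{pf:approx}.
\end{theo}

\section{Examples}\label{sec:ex}

Both examples are exact calculations. We do not report simulations.

\subsection{Uniform Outcomes}

Let $p_0$ be uniform on $[0,1]$ and $p_1$ uniform on $[\tau,1+\tau]$, with $|\tau|<1$. Then
$r(t)=g(t)=\tau+2t-1$, so $t^*=(1-\tau)/2$ and $s=1$. The risk of $\ell^\star$ is minimized at
\[
\alpha=\frac1{t^*},\qquad\beta=\frac1{1-t^*},\qquad b_1=-b_0=\frac1{t^*},
\]
where $\hat t=\beta/(\alpha+\beta)=t^*$. Against a baseline of no treatment, the policy treats
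exactly when $\Gamma\le(1+\tau)/(1-\tau)$.

\subsection{A Toy Model}

In the one-dimensional experiment of \citet{lei2023}, $x\in[-3,3]$, and the treatment effect is
$1.5-5x_+$ for one fifth of the trial population and $1.5$ for the rest. Consider the limit in
which the additive noise vanishes. Then $g(t)=1.5-x_+(1-t)/t$ for $t\ge1/5$. So $t^*(x)=x/(x+1.5)$
for $x\ge3/8$, and $t^*(x)<1/5$ for smaller $x$. For $1\le\Gamma\le4$, the max-min gain policy
treats $x\le1.5/\Gamma$ when the baseline treats no one, and $x\le1.5\,\Gamma$ when it treats
everyone. The second policy coincides with its baseline exactly when $\Gamma\ge2$, which agrees
with what they observe at $\Gamma=2,3,4$.

\begin{thebibliography}{99}\small
\bibitem[Agarwal and Agarwal(2015)]{agarwal2015}
A.~Agarwal and S.~Agarwal. On consistent surrogate risk minimization and property elicitation.
\emph{COLT}, 2015.
\bibitem[Bartlett et~al.(2006)]{bartlett2006}
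P.~Bartlett, M.~Jordan, and J.~McAuliffe. Convexity, classification, and risk bounds.
\emph{JASA}, 101, 2006.
\bibitem[Bronshtein and Ivanov(1975)]{bronshtein1975}
E.~Bronshtein and L.~Ivanov. The approximation of convex sets by polyhedra.
\emph{Siberian Mathematical Journal}, 16, 1975.
\bibitem[Dudley(1974)]{dudley1974}
R.~Dudley. Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory}, 10, 1974.
\bibitem[Finocchiaro et~al.(2021)]{finocchiaro2021}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. Unifying lower bounds on prediction dimension of
consistent convex surrogates. arXiv:2102.08218, 2021.
\bibitem[Fissler and Hoga(2024)]{fissler2024}
T.~Fissler and Y.~Hoga. Backtesting systemic risk forecasts using multi-objective elicitability.
\emph{Journal of Business \& Economic Statistics}, 42, 2024.
\bibitem[Fissler and Ziegel(2016)]{fissler2016}
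T.~Fissler and J.~Ziegel. Higher order elicitability and Osband's principle.
\emph{Annals of Statistics}, 44, 2016.
\bibitem[Frongillo and Kash(2021)]{frongillo2021}
R.~Frongillo and I.~Kash. Elicitation complexity of statistical properties.
\emph{Biometrika}, 108, 2021.
\bibitem[Hruza et~al.(2026)]{hruza2026}
J.~Hruza, P.~Morzywo{\l}ek, J.~Zeitler, S.~Bhatt, and M.~Sachs. Partial identification learning
with categorical treatments for individualized treatment rules. arXiv:2608.19853, 2026.
\bibitem[Javurek et~al.(2026)]{javurek2026}
E.~Javurek, D.~Frauen, M.~Brockschmidt, J.~Schweisthal, and S.~Feuerriegel. Amortizing causal
sensitivity analysis via prior data-fitted networks. arXiv:2605.10590, 2026.
\bibitem[Jesson et~al.(2021)]{jesson2021}
A.~Jesson, S.~Mindermann, Y.~Gal, and U.~Shalit. Quantifying ignorance in individual-level
causal-effect estimates under hidden confounding. \emph{ICML}, 2021.
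\bibitem[Jia(2026)]{jia2026}
J.~Jia. An unbounded gap between identification and identifiable elicitation: central moments.
arXiv:2610.24009, 2026.
\bibitem[Jin et~al.(2023)]{jin2023}
Y.~Jin, Z.~Ren, and E.~Cand\`es. Sensitivity analysis of individual treatment effects: a robust
conformal inference approach. \emph{PNAS}, 120, 2023.
\bibitem[Koshevoy and Mosler(1998)]{koshevoy1998}
G.~Koshevoy and K.~Mosler. Lift zonoids, random convex hulls and the variability of random
vectors. \emph{Bernoulli}, 4, 1998.
\bibitem[Lei et~al.(2023)]{lei2023}
L.~Lei, R.~Sahoo, and S.~Wager. Policy learning under biased sample selection.
arXiv:2304.11735, 2023.
\bibitem[Mafusalov and Uryasev(2018)]{mafusalov2018}
A.~Mafusalov and S.~Uryasev. Buffered probability of exceedance: mathematical properties and
optimization. \emph{SIAM Journal on Optimization}, 28, 2018.
\bibitem[Masten and Poirier(2020)]{masten2020}
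M.~Masten and A.~Poirier. Inference on breakdown frontiers. \emph{Quantitative Economics}, 11, 2020.
\bibitem[Osband(1985)]{osband1985}
K.~Osband. \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, UC Berkeley, 1985.
\bibitem[Ramaswamy and Agarwal(2016)]{ramaswamy2016}
H.~Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices.
\emph{JMLR}, 17, 2016.
\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Rockafellar and Uryasev(2000)]{ru2000}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2, 2000.
\bibitem[Sahoo et~al.(2022)]{sahoo2022}
R.~Sahoo, L.~Lei, and S.~Wager. Learning from a biased sample. arXiv:2209.01754, 2022.
\bibitem[Zhao(2019)]{zhao2019}
Q.~Zhao. On sensitivity value of pair-matched observational studies. \emph{JASA}, 114, 2019.
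\end{thebibliography}

\appendix

\section{Standard Results}

\begin{lemm}[\citealp{ru2000}]\label{lem:ru}
Let $Z$ be integrable with quantile function $q$. For $t\in(0,1)$,
$\int_0^tq=\max_a\{ta-\E(a-Z)_+\}$, and the maximum is attained at $a=q(t)$. Consequently,
\[
\Gamma\int_0^\zeta q+\Gamma^{-1}\int_\zeta^1q
=\max_a\big\{a+\Gamma^{-1}\E(Z-a)_+-\Gamma\,\E(a-Z)_+\big\}=-\min_a\E[\RU(Z,a)] .
\]
\end{lemm}

\begin{lemm}[\citealp{rockafellar1970}, Theorem 23.8]\label{lem:sum}
Let $f_1,\dots,f_k$ be real-valued convex functions on a convex set $\mathcal{U}\subset\R^d$,
extended by $+\infty$ outside it. A point $u\in\mathcal{U}$ minimizes $\sum_if_i$ if and only if
there are subgradients $v_i\in\partial f_i(u)$ with $\sum_iv_i=0$.
\end{lemm}

We also use that a finite concave function on an open convex subset of a Euclidean space is
locally Lipschitz and has supergradients everywhere, and that its supergradient of least norm is
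Borel measurable and locally bounded.

\section{Proofs of Main Results}

\subsection{Notation}

The exact lower bounds use only polynomial densities. Let $\one$ be the pair of uniform densities
on $[0,1]$. Let $H$ be the space of pairs $h=(h_0,h_1)$ of polynomials of degree at most $n$ with
$\int_0^1h_w=0$, equipped with a Euclidean norm. Then $\mathcal{O}=\mathcal{P}\cap(\one+H)$ is
convex and open in $\one+H$. For a subspace $F\subset H$, write
$F(\rho)=\{h\in F:\|h\|\le\rho\}$. Codimensions are taken in $H$. Given an exact method, let
$\BR(p)=\min_uR_p(u)$. This function is finite and concave on $\mathcal{O}$, hence continuous.

For an integrable function $\varphi$ on $[0,1]$, let $\Phi[\varphi](a)=\int_0^1(a-y)_+\varphi(y)\,dy$.
Thus $\Phi'[p_w]$ is the distribution function of $p_w$, $\Phi''[p_w]=p_w$, and
$\mu_w=1-\Phi[p_w](1)$. Let
\[
I_w(t)=\int_0^tq_w=t\,q_w(t)-\Phi[p_w](q_w(t)).
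\]
By the implicit function theorem, $q_w(t)$ and $I_w(t)$ are smooth in
$(p,t)\in\mathcal{O}\times(0,1)$. Their derivatives in the direction $h\in H$ are
\begin{equation}\label{eq:deriv}
\mathrm{d}q_w(t)[h]=-\frac{\Phi'[h_w](q_w(t))}{p_w(q_w(t))},\qquad
\mathrm{d}I_w(t)[h]=-\Phi[h_w](q_w(t)).
\end{equation}
Equation \eqref{eq:LU} can be written as
\begin{equation}\label{eq:LUI}
L_w=\Gamma^{-1}\mu_w+(\Gamma-\Gamma^{-1})I_w(\zeta),\qquad
U_w=\Gamma\mu_w-(\Gamma-\Gamma^{-1})I_w(1-\zeta).
\end{equation}
For $\Gamma>1$, each contrast is therefore a linear combination of $\mu_0$, $\mu_1$ and certain
terms $I_w(t)$, the latter with nonzero coefficients. We call those pairs $(w,t)$ its \emph{knots}.
The knots are $(0,\zeta)$ and $(1,\zeta)$ for max-min, $(0,1-\zeta)$ and $(1,\zeta)$ for max-min
gain, and all four elements of $\{0,1\}\times\{\zeta,1-\zeta\}$ for minimax regret.

\subsection{Technical Lemmas}

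\begin{lemm}\label{lem:hermite}
Let $n\ge3M+1$, and choose at most $M$ distinct points of $(0,1)$ for each arm. Consider the
functionals on $H$ that send $h$ to $\Phi[h_w](1)$, $\Phi[h_w](a)$, $\Phi'[h_w](a)$ and $h_w(a)$,
where $w\in\{0,1\}$ and $a$ ranges over the points for arm $w$. They are linearly independent.
Proof in Appendix~\ref{pf:hermite}.
\end{lemm}

Part (a) of the next lemma is a locally uniform version of the flat construction of
\citet{ramaswamy2016} and \citet{finocchiaro2021}.

\begin{lemm}\label{lem:flat}
Consider an exact method with $d$ outputs.
\begin{enumerate}
\item[(a)] For every $\bar p\in\mathcal{O}$ there is $\rho>0$ with
$\bar p+H(2\rho)\subset\mathcal{O}$ and the following property. For each $p\in\bar p+H(\rho)$ there
is a subspace $F_p$ of codimension at most $d$ such that $\BR$ is affine on $p+F_p(\rho)$.
\item[(b)] If $\BR$ is affine on a set $p+F(\rho)\subset\mathcal{O}$, then every minimizer of $R_p$
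minimizes $R_{p'}$ for all $p'$ in that set.
\end{enumerate}
Proof in Appendix~\ref{pf:flat}.
\end{lemm}

\begin{lemm}\label{lem:ties}
Consider an exact method with $d$ outputs, and let $D_1,\dots,D_m$ be its contrasts at $m$ elements
of $\G$. Suppose that they vanish at $\bar p\in\mathcal{O}$ and have linearly independent
derivatives there. Then they all vanish on $\bar p+F(\rho)$, for some $\rho>0$ and some subspace
$F$ of codimension at most $d$. Proof in Appendix~\ref{pf:ties}.
\end{lemm}

\begin{lemm}\label{lem:rigid}
Let $n\ge6d+7$, and let $D$ be a contrast with $\Gamma>1$. Suppose that $D$ vanishes on
$p+F(\rho)\subset\mathcal{O}$, where $\rho>0$ and $F$ has codimension at most $d$. Then every
$h\in F$ satisfies $\mathrm{d}D_p[h]=0$ and $\Phi'[h_w](q_w(t))=0$ for each knot $(w,t)$ of $D$,
with quantiles evaluated at $p$. Proof in Appendix~\ref{pf:rigid}.
\end{lemm}

\subsection{Proof of Lemma \ref{lem:score}}\label{pf:score}

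The outcome laws have no atoms, so $r$ is strictly increasing. Let $m_-(t)=-A(t)/t$ and
$m_+(t)=B(t)/(1-t)$ be its averages over $(0,t)$ and $(t,1)$. Both are continuous and increasing,
and $m_-<r<m_+$. We have $g=(1-t)m_-+t\,m_+$, which gives continuity and the two limits. For $t<t'$,
\begin{equation}\label{eq:mono}
g(t')\ge(1-t')m_-(t)+t'm_+(t)=g(t)+(t'-t)\big(m_+(t)-m_-(t)\big)>g(t).
\end{equation}
So $g(t)$ has the sign of $t-t^*$, and \eqref{eq:threshold} follows from \eqref{eq:D}.

If $0<t^*<1$, then $g(t^*)=0$ says that $A(t^*)/(t^*)^2=B(t^*)/(1-t^*)^2$. Call this number $s$.
Then $m_-(t^*)=-st^*$ and $m_+(t^*)=s(1-t^*)$, so $s=m_+(t^*)-m_-(t^*)>0$. If $t^*=0$, take
$s=B(0)=\tau=g(1/2)>0$. If $t^*=1$, take $s=A(1)=-\tau>0$. For outcomes in $[0,1]$ we have
$|r|\le1$, and so $s\le2$ in each case. \qed

\subsection{Proof of Theorem \ref{thm:loss}}\label{pf:loss}

Write $T=t^*$, $\hat t=\hat t(u)$, $b=b_0+b_1$, and
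\[
N(t)=\sqrt{\alpha t^2+\beta(1-t)^2},\qquad f(t)=bt+2N(t).
\]
For fixed $t$, $f(t)$ is concave in $u$, and hence so is $\min_tf(t)$. The first term of
\eqref{eq:loss} is a maximum of linear functions of $u$. Thus $\ell^\star$ is convex.

\emph{A lower bound on the risk.} Let $r_1(t)=q_1(t)$ and $r_0(t)=-q_0(1-t)$. These are quantile
functions of $\tilde Y$ in the two arms, and $r=r_0+r_1$. For every $t\in[0,1]$,
\[
\int_0^1\max\{b_w-\alpha r_w,\ \beta r_w\}\ \ge\ b_wt-\alpha\int_0^tr_w+\beta\int_t^1r_w .
\]
Summing over $w$ gives
\begin{equation}\label{eq:basic}
R_p(u)\ \ge\ bt+\alpha A(t)+\beta B(t)-f(\hat t)
\ =\ f(t)-f(\hat t)+\alpha A(t)+\beta B(t)-2N(t).
\end{equation}
Since $r_w$ is increasing, equality holds if $0<t<1$ and $b_w=(\alpha+\beta)r_w(t)$ for both $w$.
By \eqref{eq:s}, $\alpha A(T)+\beta B(T)=sN(T)^2$. Taking $t=T$, we obtain
\begin{equation}\label{eq:E}
E:=s\,\big(R_p(u)+1/s\big)\ \ge\ s\big(f(T)-f(\hat t)\big)+\big(sN(T)-1\big)^2\ \ge\ 0 .
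\end{equation}

\emph{The infimum.} Suppose $0<T<1$, and let $a=r(T)$. The proof of Lemma~\ref{lem:score} shows that
$-sT<a<s(1-T)$. Set
\[
\alpha=c\,(2s(1-T)-a),\qquad\beta=c\,(2sT+a),\qquad b_w=(\alpha+\beta)\,r_w(T),
\]
with $c>0$ chosen so that $N(T)=1/s$. Then $\alpha,\beta>0$, $b=2csa$ and
$\alpha T-\beta(1-T)=-ca$. Hence $f'(T)=b+2s(\alpha T-\beta(1-T))=0$, so $\hat t=T$. Equality holds
throughout \eqref{eq:E}, and $R_p(u)=-1/s$.

Suppose $T=0$. Then $r(0+)=g(0+)\ge0$, so $r>0$. For $\delta\in(0,1)$, set $\beta=1/s^2$,
$\alpha=2/(s\,r(\delta))$ and $b_w=(\alpha+\beta)r_w(\delta)$. Then $f'(0)=b-2/s\ge0$, so
$f(\hat t)=f(0)=2/s$. Equality holds in \eqref{eq:basic} at $t=\delta$. Since $A(\delta)\le0$ and
$B(\delta)\le s$,
\[
R_p(u)\le\delta\big(2/s+r(\delta)/s^2\big)-1/s,
\]
and the right side tends to $-1/s$ as $\delta\downarrow0$. If $T=1$, then $r<0$, and we take
$\alpha=1/s^2$, $\beta=2/(s|r(1-\delta)|)$ and $b_w=(\alpha+\beta)r_w(1-\delta)$. Now $\hat t=1$,
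and the same calculation gives $R_p(u)\le\delta(2/s+|r(1-\delta)|/s^2)-1/s$. So $\inf R_p=-1/s$ in
all cases.

\emph{Proof of \eqref{eq:growth}.} We must show that $(\hat t-T)^2\le14E$. This is immediate if
$E\ge2/9$, so assume $E<2/9$. By \eqref{eq:E}, $sN(T)<3/2$. Also $\tau=B(T)-A(T)=s(1-2T)$, so
$|\tau|\le s$. Taking $t=1$ and $t=0$ in \eqref{eq:basic} now gives
\[
E\ge1-2s\sqrt\alpha-s^2\alpha,\qquad E\ge1-2s\sqrt\beta-s^2\beta .
\]
It follows that $s^2\min(\alpha,\beta)>1/9$.

The function $N$ is the Euclidean norm of the affine curve
$v(t)=(\sqrt\alpha\,t,\sqrt\beta\,(1-t))$. Let $\theta$ be the angle between $v(T)$ and
$v(\hat t)$. Optimality of $\hat t$ gives $f'(\hat t)(T-\hat t)\ge0$. Therefore
\begin{align*}
f(T)-f(\hat t)&\ge2\big\{N(T)-N(\hat t)-N'(\hat t)(T-\hat t)\big\}=2N(T)(1-\cos\theta)\\
&\ge N(T)\sin^2\theta=\frac{\alpha\beta\,(T-\hat t)^2}{N(T)\,N(\hat t)^2}
\ge\frac{\min(\alpha,\beta)}{N(T)}\,(T-\hat t)^2 .
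\end{align*}
Here we used $\det(v(T),v(\hat t))=\sqrt{\alpha\beta}\,(T-\hat t)$ and
$N(\hat t)^2\le\max(\alpha,\beta)$. By \eqref{eq:E},
\[
E\ge\frac{s^2\min(\alpha,\beta)}{sN(T)}\,(T-\hat t)^2\ge\frac2{27}\,(T-\hat t)^2,
\]
and $27/2<14$. \qed

\subsection{Proof of Corollary \ref{cor:welfare}}\label{pf:welfare}

Let $K(t)=t^2B(t)-(1-t)^2A(t)$. This equals $t(1-t)g(t)$ on $(0,1)$, and $K(t^*)=0$ by
\eqref{eq:s}. Since $|r|\le1$, we have $|A(t)|\le t$ and $|B(t)|\le1-t$. So, almost everywhere,
\[
|K'(t)|=\big|2tB(t)+2(1-t)A(t)+(1-2t)r(t)\big|\le4t(1-t)+|1-2t|\le5/4 .
\]
Let $\xi\in\{\zeta,1-\zeta\}$ be the threshold used at $x$. If the shortfall there is positive,
then $\xi$ lies between $\hat t$ and $t^*$, and the shortfall is
\[
|g(\xi)|=\frac{|K(\xi)|}{\zeta(1-\zeta)}\le\frac54\,\frac{(1+\Gamma)^2}{\Gamma}\,|\hat t-t^*| .
\]
By \eqref{eq:growth} and $s\le2$, we have $\E_{P_X}[(\hat t-t^*)^2]\le28\,\mathcal{E}(u)$. The claim
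follows from the Cauchy--Schwarz inequality, because $\frac54\sqrt{28}<7$. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}\label{pf:fixed}

The function $\RU$ is convex, and its arguments are affine in the outputs. For $c\ge0$ and
$Y\sim p_w$, Lemma~\ref{lem:ru} gives $\min_a\E[\RU(cY,a)]=-cL_w$ and $\min_a\E[\RU(-cY,a)]=cU_w$.
Minimizing over the auxiliary variables therefore leaves
\begin{align*}
&-zL_1-(1-z)L_0&&\text{for max-min},\\
&-z(L_1-U_0)\quad\text{or}\quad(1-z)(U_1-L_0)&&\text{for max-min gain with $\pi_0(x)=0$ or $1$},\\
&-z(L_1-U_0)+(1-z)(U_1-L_0)&&\text{for minimax regret}.
\end{align*}
Each expression is $-zD_\Gamma$ plus a constant. A minimizer exists, and it has $z=1$ if
$D_\Gamma>0$ and $z=0$ if $D_\Gamma<0$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{pf:finite}

\emph{Upper bounds.} Adding the losses of Proposition~\ref{prop:fixed} over $\Gamma\in\G$, with
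separate outputs, gives $3m$ and $5m$. That proposition also gives $3$ for max-min gain at one
$\Gamma$. Every $p\in\mathcal{P}$ has $r(0+)=-1$ and $r(1-)=1$, and so $0<t^*<1$. Hence
Theorem~\ref{thm:loss} gives $d_0^{\gain}(\G)\le4$ for every $\G$.

\emph{Max-min and minimax regret.} Consider an exact method with $d$ outputs, and let
$D_1,\dots,D_m$ be the contrasts at $m$ distinct elements of $\G$. Take $n\ge\max(6d+7,6m+1)$. At
$\bar p=\one$ the two arms have the same law, so every $D_j$ vanishes, and $q_w(t)=t$. Distinct
contrasts have disjoint sets of knots, because $\zeta(\cdot)$ is injective and $\zeta<1/2<1-\zeta$.
By \eqref{eq:deriv} and Lemma~\ref{lem:hermite}, the functionals
\begin{equation}\label{eq:list}
\mathrm{d}D_j\quad(j=1,\dots,m),\qquad h\mapsto\Phi'[h_w](t)\quad((w,t)\text{ a knot of some }D_j)
\end{equation}
are linearly independent at $\bar p$. There are $3m$ of them for max-min and $5m$ for minimax
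regret. Lemma~\ref{lem:ties} provides a subspace $F$ of codimension at most $d$, and
Lemma~\ref{lem:rigid} shows that every functional in \eqref{eq:list} vanishes on $F$. Thus $d\ge3m$
or $d\ge5m$, respectively. If $\G$ is infinite, this holds for every $m$.

\emph{Max-min gain.} Fix $\Gamma\in\G$. We first find a polynomial pair $\bar p\in\mathcal{P}$ with
$L_1=U_0$. For $\theta\in[0,1)$, let $p_1(y)=1-\theta+\theta(k+1)y^k$ and $p_0(y)=p_1(1-y)$. By
symmetry, $L_1-U_0=1-2U_0$. This is negative at $\theta=0$. It is positive when $k$ is large and
$\theta$ is near $1$, since $U_0\le\Gamma\mu_0$. By continuity it vanishes at some $\theta$.

Take $n\ge\max(k,6d+7)$. At $\bar p$, the derivative of the contrast and the two functionals
$\Phi'[h_0](q_0(1-\zeta))$ and $\Phi'[h_1](q_1(\zeta))$ are linearly independent, by
Lemma~\ref{lem:hermite}. Lemmas~\ref{lem:ties} and~\ref{lem:rigid} give $d\ge3$ as before. \qed

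\subsection{Proof of Theorem \ref{thm:four}}\label{pf:four}

Let $J\subset\G$ be a nonempty open interval, and suppose that an exact method has $d\le3$ outputs.
Fix $\bar\Gamma\in J$. The previous proof gives a polynomial pair $\bar p$ with
$t^*(\bar p)=\zeta(\bar\Gamma)<1/2$. Take $n\ge25$ large enough that $\bar p\in\mathcal{O}$. We will
show that $\BR$ is affine on a neighborhood of $\bar p$. By Lemma~\ref{lem:flat}(b), a single output
$u$ is then optimal on a ball about $\bar p$. This contradicts exactness, because $D_{\bar\Gamma}$
vanishes at $\bar p$ with nonzero derivative and so takes both signs on that ball.

\emph{Step 1: three moment conditions.} By \eqref{eq:mono}, $\partial_tg>0$, so $t^*$ is a smooth
function of $p$ near $\bar p$. So is
\[
\kappa(p)=\big(t^*,\ q_0(1-t^*),\ q_1(t^*)\big).
\]
Let $\nu(t)=t^2/(1-2t)$, which equals $1/(\Gamma^2-1)$ at $t=\zeta(\Gamma)$. For
$\kappa=(t,a_0,a_1)\in(0,1/2)\times(0,1)^2$, define three affine functions of $p\in\one+H$:
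\begin{align*}
V_0&=\Phi'[p_0](a_0)-(1-t),\qquad V_1=\Phi'[p_1](a_1)-t,\\
V_2&=\Phi[p_0](a_0)+\Phi[p_1](a_1)-(1-t)a_0-ta_1+\mu_0-\nu(t)\,\tau .
\end{align*}
If $p\in\mathcal{O}$ and $V_0=V_1=0$, then \eqref{eq:LUI} gives
$V_2=-D_\Gamma/(\Gamma-\Gamma^{-1})$, where $\zeta(\Gamma)=t$. Thus $\kappa(p)=\kappa$ if and only if
$V_0=V_1=V_2=0$. The functions $V_j$ depend smoothly on $\kappa$. Writing $\delta_w$ for the affine
function $p\mapsto p_w(a_w)$, we have
\begin{equation}\label{eq:dV}
\begin{aligned}
&\partial_{a_w}V_w=\delta_w,&&\partial_{a_w}V_{1-w}=0,&&\partial_{a_w}V_2=V_w,\\
&\partial_tV_0=1,&&\partial_tV_1=-1,&&\partial_tV_2=a_0-a_1-\nu'(t)\,\tau,
\end{aligned}
\end{equation}
and $\nu'(t)>0$. By Lemma~\ref{lem:hermite}, the linear parts of
$V_0,V_1,V_2,\delta_0,\delta_1,\tau$ are linearly independent. Hence, for each $\kappa$,
\begin{equation}\label{eq:seven}
V_0,\ V_1,\ V_2,\ \delta_0,\ \delta_1,\ \tau,\ 1\quad\text{are linearly independent affine functions of }p.
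\end{equation}
Let $F^\kappa\subset H$ be the common kernel of the linear parts of $V_0,V_1,V_2$. It has
codimension three.

\emph{Step 2: $\BR$ is affine where $\kappa(\cdot)$ is constant.} Take $\rho$ from
Lemma~\ref{lem:flat}(a), and let $p$ be so close to $\bar p$ that the lemma applies and
$t^*(p)\in\zeta(J)$. One output $u$ is optimal throughout $p+F_p(\rho)$. Suppose that some $p'$ in
this set has $t^*(p')\ne t^*(p)$. Then there is $\Gamma\in J$ with $\zeta(\Gamma)$ strictly between
the two scores. The contrast $D_\Gamma$ has strictly opposite signs at $p$ and $p'$, so
$\psi_\Gamma(u)$ is wrong at one of them, which is impossible.

It follows that the contrast at the level $\Gamma$ with $\zeta(\Gamma)=t^*(p)$ vanishes on
$p+F_p(\rho)$. By \eqref{eq:deriv}, its derivative at $p$ is a nonzero multiple of the linear part
of $V_2$. Lemma~\ref{lem:rigid} now gives $F_p\subset F^{\kappa(p)}$, and comparing codimensions
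gives equality. So $\BR$ is affine on $p+F^{\kappa(p)}(\rho)$ for all $p$ near $\bar p$.

\emph{Step 3: differentiating the supporting functions.} Let $\bar\kappa=\kappa(\bar p)$, and write
$H=F^{\bar\kappa}\oplus H'$. For $\kappa$ near $\bar\kappa$ and $\eta\in F^{\bar\kappa}$, the affine
equations $V_0=V_1=V_2=0$ have a unique solution $p(\kappa,\eta)\in\bar p+\eta+H'$. This solution is
smooth in $(\kappa,\eta)$ and affine in $\eta$. Restrict $\kappa$ to a small open cube $C$ about
$\bar\kappa$, and $\eta$ to a small open ball $\mathcal{B}$ about $0$. By Step 1, the points
$p(\kappa,\eta)$ cover a neighborhood of $\bar p$. By Step 2, $\eta\mapsto\BR(p(\kappa,\eta))$ is
affine on $\mathcal{B}$.

We identify affine functions on $\one+H$ with linear functionals on $\R\one\oplus H$, and write
$\langle\cdot,\cdot\rangle$ for the pairing. Let $\Lambda(\kappa)$ be the affine function with slope
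of least norm that lies above $\BR$ on $\mathcal{O}$ and agrees with it at $p(\kappa,0)$. The map
$\Lambda$ is measurable and bounded on $C$. Its derivatives below are distributions on $C$, and they
will be multiplied only by smooth functions. The difference $\Lambda(\kappa)-\BR$ at
$p(\kappa,\eta)$ is affine in $\eta$, nonnegative, and zero at $\eta=0$. Therefore
\begin{equation}\label{eq:touch}
\BR(p(\kappa,\eta))=\langle\Lambda(\kappa),p(\kappa,\eta)\rangle
\qquad\text{for all }(\kappa,\eta)\in C\times\mathcal{B}.
\end{equation}

Fix $\eta$, and let $\partial$ be any of $\partial_t,\partial_{a_0},\partial_{a_1}$. The left side
of \eqref{eq:touch} is Lipschitz in $\kappa$. At each $\kappa$ it is touched from above by the
smooth function $\kappa'\mapsto\langle\Lambda(\kappa),p(\kappa',\eta)\rangle$. So its derivative is
$\langle\Lambda,\partial p\rangle$ almost everywhere, and hence as a distribution. The derivative of
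the right side is $\langle\partial\Lambda,p\rangle+\langle\Lambda,\partial p\rangle$. We conclude that
\[
\langle\partial\Lambda,\ p(\cdot,\eta)\rangle=0\qquad\text{for every }\eta\in\mathcal{B}.
\]
Let $\eta$ run through a maximal affinely independent subset of $\mathcal{B}$. The vectors
$p(\kappa,\eta)$ then form a basis, smooth in $\kappa$, of the common kernel of $V_0,V_1,V_2$ in
$\R\one\oplus H$. Complete it with the basis of $H'$ dual to $V_0,V_1,V_2$, and expand
$\partial\Lambda$ in the dual basis. This gives scalar distributions $c_{wj}$ and $\gamma_j$ such that
\begin{equation}\label{eq:osband}
\partial_{a_w}\Lambda=\sum_{j=0}^2c_{wj}V_j\quad(w=0,1),\qquad
\partial_t\Lambda=\sum_{j=0}^2\gamma_jV_j .
\end{equation}

\emph{Step 4: mixed derivatives.} Distributional derivatives commute. Also, coefficients with
respect to the smooth independent family \eqref{eq:seven} are unique, as one sees by pairing with
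smooth dual vectors. Differentiate \eqref{eq:osband} using \eqref{eq:dV}, and first discard the
terms along $V_0,V_1,V_2$. The identity
$\partial_t\partial_{a_w}\Lambda=\partial_{a_w}\partial_t\Lambda$ becomes
\[
\big(c_{w0}-c_{w1}+(a_0-a_1)c_{w2}\big)\cdot1-\nu'(t)\,c_{w2}\cdot\tau=\gamma_w\cdot\delta_w .
\]
Thus $\gamma_0=\gamma_1=0$, $c_{w2}=0$ and $c_{w0}=c_{w1}$. The identity
$\partial_{a_1}\partial_{a_0}\Lambda=\partial_{a_0}\partial_{a_1}\Lambda$ becomes
$c_{01}\delta_1=c_{10}\delta_0$, so $c_{01}=c_{10}=0$. All the $c_{wj}$ therefore vanish. We are left
with $\partial_{a_0}\Lambda=\partial_{a_1}\Lambda=0$ and $\partial_t\Lambda=\gamma_2V_2$. Now keeping
all terms,
\[
0=\partial_{a_0}\partial_t\Lambda=(\partial_{a_0}\gamma_2)\,V_2+\gamma_2V_0,
\]
so $\gamma_2=0$. Hence $\Lambda$ is constant almost everywhere on $C$. By \eqref{eq:touch} and
continuity, $\BR$ is affine on a neighborhood of $\bar p$, as required. \qed

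\subsection{Proof of Theorem \ref{thm:approx}}\label{pf:approx}

\emph{Lower bound.} Consider an $\varepsilon$-accurate method with $d$ outputs. Divide
$[\zeta(\Gamma_2),\zeta(\Gamma_1)]\subset(0,1/2)$ into $d+1$ blocks, each made of four consecutive
bins of width
\[
\delta=\frac{\zeta(\Gamma_1)-\zeta(\Gamma_2)}{4(d+1)} .
\]
Let $\chi_i$ equal $1,-1,-1,1$ on the bins of block $i$, and $0$ elsewhere. Then $\Phi[\chi_i]$ and
$\Phi'[\chi_i]$ vanish outside the block. At its center $\xi_i$ they equal $\delta^2$ and $0$. For
$c\in[-\frac12,\frac12]^{d+1}$, define $p^c\in\mathcal{P}$ by $p_1^c=1+\sum_ic_i\chi_i$ and
$p_0^c=1-\sum_ic_i\chi_i$. Its risk has the form
\[
R_{p^c}=R^0+\sum_i\big\{(1+c_i)R_i^++(1-c_i)R_i^-\big\},
\]
where
\[
R_i^\pm(u)=e_1\int_{\{\chi_i=\pm1\}}\ell(u;y,1)\,dy+e_0\int_{\{\chi_i=\mp1\}}\ell(u;y,0)\,dy
\]
and $R^0$ is the contribution from outside the blocks. All these functions are finite and convex
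on $\mathcal{U}$. Let $u$ minimize the risk at $c=0$. Lemma~\ref{lem:sum} gives subgradients with
$v^0+\sum_i(v_i^++v_i^-)=0$. The $d+1$ vectors $v_i^+-v_i^-\in\R^d$ are linearly dependent, so there
is $c$ with $\max_i|c_i|=1/2$ and $\sum_ic_i(v_i^+-v_i^-)=0$. By Lemma~\ref{lem:sum} again, $u$
minimizes the risk at both $p^c$ and $p^{-c}$.

Choose $i$ with $|c_i|=1/2$, and $\Gamma\in\G$ with $\zeta(\Gamma)=\xi_i$. Under $p^c$, both arms
have mean $1/2$, $\xi_i$-quantile $\xi_i$ and $(1-\xi_i)$-quantile $1-\xi_i$. So
$I_1(1-\xi_i)=I_0(1-\xi_i)$ and $I_1(\xi_i)-I_0(\xi_i)=-2c_i\delta^2$. By \eqref{eq:LUI}, $U_1=U_0$ and
\[
D^{\mm}_\Gamma=D^{\reg}_\Gamma=-2c_i(\Gamma-\Gamma^{-1})\delta^2 .
\]
Since $U_1=U_0$, both $U_1-L_0$ and $U_0-L_1$ are nonnegative. The wrong action thus has shortfall
$|D_\Gamma|$ under either objective. The sign of $D_\Gamma$ is reversed at $p^{-c}$, so
$\psi_\Gamma(u)$ is wrong at one of the two pairs. Hence
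$\varepsilon\ge(\Gamma_1-\Gamma_1^{-1})\delta^2$, which is the stated bound.

\emph{Upper bound.} For $v\in\R^2$, let $\sigma_w(v)=\E_{p_w}(v_1+v_2Y)_+$. This is the support
function of the lift zonoid $\mathcal{Z}_w\subset[0,1]^2$, the closure of
$\{(\E[\varphi(Y)],\E[\varphi(Y)Y]):0\le\varphi\le1\}$. Let $\omega_1,\dots,\omega_M$ be equally
spaced on the circle of radius one about $(\frac12,\frac12)$. With outputs $v^{wj}\in\R^2$, which
are $4M$ numbers in all, use the strongly convex loss
\[
\sum_{j=1}^M\bigg\{\frac{(v_1^{wj}+v_2^{wj}y)_+}{e_w}
+\sum_{w'\in\{0,1\}}\Big(\frac12\|v^{w'j}\|^2-\langle v^{w'j},\omega_j\rangle\Big)\bigg\}.
\]
Its risk separates into the terms $\sigma_w(v)+\|v\|^2/2-\langle v,\omega_j\rangle$. At the unique
minimizer, $z_j:=\omega_j-v^{wj}$ lies in $\partial\sigma_w(v^{wj})$. That is, $z_j$ is the
Euclidean projection of $\omega_j$ onto $\mathcal{Z}_w$. Let
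$\hat\sigma_w(v)=\max_j\langle v,z_j\rangle$, which is a function of the outputs. We claim that
\begin{equation}\label{eq:support}
0\le\sigma_w(v)-\hat\sigma_w(v)\le\pi^2\|v\|/M^2 .
\end{equation}
The first inequality holds because $z_j\in\mathcal{Z}_w$. For the second, let $\|v\|=1$, and let $z$
maximize $\langle v,\cdot\rangle$ over $\mathcal{Z}_w$. The ray from $z$ in direction $v$ meets the
circle at $\omega=z+\lambda v$, with $\lambda\ge1-1/\sqrt2>1/4$. Choose $j$ with
$\|\omega-\omega_j\|\le\pi/M$. Since $\langle\omega_j-z_j,z-z_j\rangle\le0$,
\[
\lambda\langle v,z-z_j\rangle\le\langle\omega-\omega_j,z-z_j\rangle-\|z-z_j\|^2
\le\tfrac14\|\omega-\omega_j\|^2,
\]
which proves \eqref{eq:support}. By Lemma~\ref{lem:ru}, applied to $Y$ and to $-Y$,
\begin{align*}
L_w&=\max_{0\le a\le1}\{a+\Gamma^{-1}\sigma_w(-a,1)-\Gamma\sigma_w(a,-1)\},\\
U_w&=\min_{0\le a\le1}\{a+\Gamma\sigma_w(-a,1)-\Gamma^{-1}\sigma_w(a,-1)\}.
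\end{align*}
Replace $\sigma_w$ by $\hat\sigma_w$. In each formula the two errors have opposite signs, so the
value changes by at most $\sqrt2\,\pi^2\Gamma/M^2$. The resulting contrast $\hat D_\Gamma$ is within
$4\sqrt2\,\pi^2\Gamma/M^2\le56\,\Gamma_2/M^2$ of $D_\Gamma$. Set $\psi_\Gamma=\I(\hat D_\Gamma\ge0)$.
If this action is wrong, its shortfall is at most $|D_\Gamma|\le|D_\Gamma-\hat D_\Gamma|$. Taking
$M=\lceil\sqrt{56\,\Gamma_2/\varepsilon}\,\rceil$ completes the proof. \qed

\section{Proofs of Technical Results}

\subsection{Proof of Lemma \ref{lem:hermite}}\label{pf:hermite}

The arms can be treated separately. The map $h_w\mapsto\Phi[h_w]$ is a linear bijection onto the
polynomials $\Phi$ of degree at most $n+2$ with $\Phi(0)=\Phi'(0)=\Phi'(1)=0$, and $h_w=\Phi''$.
Prescribing $\Phi$ and $\Phi'$ at $0$ and $1$, together with $\Phi$, $\Phi'$ and $\Phi''$ at $M$
interior points, is a Hermite interpolation problem with $3M+4\le n+3$ conditions. It always has a
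solution. So the listed functionals can take arbitrary values simultaneously. \qed

\subsection{Proof of Lemma \ref{lem:flat}}\label{pf:flat}

(a) Choose a full-dimensional simplex with vertices $p^i\in\mathcal{O}$, and $\rho>0$, such that the
interior of the simplex contains $\bar p+H(2\rho)$. Let $\lambda_i(\cdot)$ be the barycentric
coordinates, so that $R_{p'}=\sum_i\lambda_i(p')R_{p^i}$. Let $p\in\bar p+H(\rho)$, and let $u$
minimize $R_p$. All $\lambda_i(p)$ are positive, so Lemma~\ref{lem:sum} gives
$v_i\in\partial R_{p^i}(u)$ with $\sum_i\lambda_i(p)v_i=0$. Let $F_p$ be the kernel of the linear
part of the affine map $p'\mapsto\sum_i\lambda_i(p')v_i\in\R^d$. It has codimension at most $d$. For
$p'\in p+F_p(\rho)$, this map vanishes and the $\lambda_i(p')$ are positive, so $u$ minimizes
$R_{p'}$. Thus $\BR(p')=R_{p'}(u)$ there, and this is affine in $p'$.

(b) Let $u$ minimize $R_p$. On $p+F(\rho)$, the function $p'\mapsto R_{p'}(u)-\BR(p')$ is affine and
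nonnegative, and it vanishes at the center. It is therefore zero. \qed

\subsection{Proof of Lemma \ref{lem:ties}}\label{pf:ties}

Let $u$ minimize $R_{\bar p}$, and let $\epsilon_j=2\psi_{\Gamma_j}(u)-1$, where $\Gamma_j$ is the
level of $D_j$. By linear independence, there is $h\in H$ with $\epsilon_j\,\mathrm{d}D_j[h]<0$ at
$\bar p$ for all $j$. Put $p^k=\bar p+h/k$. For large $k$ we have $\epsilon_jD_j(p^k)<0$ for all $j$.
By exactness, any minimizer $u^k$ of $R_{p^k}$ takes the action opposite to that of $u$ at every
$\Gamma_j$. By Lemma~\ref{lem:flat}, there are subspaces $F_k$ of codimension at most $d$, and a
radius $\rho$ that does not depend on $k$, such that $\BR$ is affine and $u^k$ is optimal on
$p^k+F_k(\rho)$. Exactness gives $\epsilon_jD_j\le0$ on that set.

Pass to a subsequence along which the $F_k$ have the same dimension and have orthonormal bases that
converge. Let $F$ be the span of the limiting basis. Since $\BR$ and the $D_j$ are continuous, $\BR$
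is affine on $\bar p+F(\rho)$, and $\epsilon_jD_j\le0$ there. By Lemma~\ref{lem:flat}(b), $u$ is
optimal on this set, so exactness also gives $\epsilon_jD_j\ge0$. Hence every $D_j$ vanishes on it. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}\label{pf:rigid}

For $h\in F$ and small $\theta$, the derivative $\mathrm{d}D_{p+\theta h}$ vanishes on $F$. Taking
$\theta=0$ gives the first claim. Suppose that $\Phi'[h_w](q_w(t))\ne0$ for some $h\in F$ and some
knot $(w,t)$. Let $a(\theta)$ be the $t$-quantile of $p_w+\theta h_w$. By \eqref{eq:deriv},
$a'(0)\ne0$, so $a(\theta)$ takes infinitely many values on every neighborhood of $0$. Choose small
$\theta_1,\dots,\theta_{d+1}$ in turn, so that $a(\theta_i)$ differs from all the knot quantiles of
arm $w$ at $\theta_1,\dots,\theta_{i-1}$. It also differs from any other knot quantile of arm $w$ at
$\theta_i$, since quantile functions are strictly increasing.

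By \eqref{eq:deriv}, each $\mathrm{d}D_{p+\theta_ih}$ is a combination of evaluations of $\Phi$ at
$1$ and at the knot quantiles. Together they involve at most $2(d+1)$ interior points per arm, so
these evaluations are linearly independent by Lemma~\ref{lem:hermite}. The evaluation in arm $w$ at
$a(\theta_i)$ has a nonzero coefficient in the $i$th derivative and does not appear in any earlier
one. The $d+1$ derivatives are therefore linearly independent. They all vanish on $F$, which
contradicts the bound on its codimension. \qed

\end{document}
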